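\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}

\title{On singular values of large dimensional lag-$\tau$ sample auto-correlation matrices: necessary and sufficient conditions}
\author{Claude}
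\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_\tau$ be the lag-$\tau$ sample auto-correlation matrix of $n$ observations of a $p$-dimensional noise with i.i.d.\ entries $\xi$, where $p/n\to y$. Assuming $4+\delta$ moments, Long, Li and Lin found the limiting spectral distribution (LSD) of $R_\tau R_\tau^\top$ and showed that the largest eigenvalue tends to the right end point $b$ of its support. We determine exactly which laws of $\xi$ give these two conclusions. The first holds if and only if $\xi$ is in the domain of attraction of the normal law. The second holds almost surely if and only if $\int_1^\infty t^{2\kappa+1}\Pp(|\xi|>t)^\kappa\,dt<\infty$, for an explicit integer $\kappa=\kappa(y)\ge2$. In particular, three moments always suffice. For every law of $\xi$ we compute the almost sure upper limit of the largest eigenvalue, which is infinite or belongs to an explicit discrete set. We also find the sharp tail condition for convergence in probability simultaneously over $n^\beta$ lags, $0\le\beta\le1$.
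\end{abstract}

\section{Introduction}

In the factor model
\[
\mathbf y_i=\boldsymbol\mu+\mathbf B\mathbf f_i+\boldsymbol\epsilon_i,\qquad i=1,\dots,n,
\]
a $p$-dimensional time series is driven by a few latent factors $\mathbf f_i$ and by a white noise $\boldsymbol\epsilon_i$. The noise does not contribute to the population auto-covariances at non-zero lags. One may therefore count the factors by counting the large singular values of a lagged sample matrix \citep{LamYao,LWY}. When the coordinates have different scales, correlations are preferable to covariances \citep{FGZ}. Any such procedure needs to know how large the singular values produced by the noise alone can be.

With time indices read modulo $n$, and with $\bar{\boldsymbol\epsilon}$ the sample mean, put
\[
S_\tau=\frac1{n-1}\sum_{i=1}^n(\boldsymbol\epsilon_i-\bar{\boldsymbol\epsilon})(\boldsymbol\epsilon_{i+\tau}-\bar{\boldsymbol\epsilon})^\top,\qquad
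R_\tau=[\diag S_0]^{-1/2}S_\tau[\diag S_0]^{-1/2},\qquad R_\tau^*=R_\tau R_\tau^\top .
\]
\citet{LLL} studied $R^*_\tau$ for fixed $\tau\ge1$, when $p/n\to y\in(0,\infty)$ and the entries have bounded moments of order $4+\delta$. They showed that $R_\tau^*$ has an LSD $F$, and that its largest eigenvalue converges almost surely to the right end point $b$ of the support of $F$. Since $R_\tau$ is self-normalized, it should tolerate much heavier tails. We determine how much heavier they can be.

The law $F$ was found by \citet{LPY} for the auto-covariance matrix. At lag zero, \citet{Jiang} obtained the Mar\v cenko--Pastur law for $R_0$ under a finite variance, and \citet{BaiZhou} extended it to the domain of attraction of the normal law. \citet{HeinyYao} found different limits for heavier tails; see also \citet{DH}.

For the largest eigenvalue of a sample covariance matrix, a finite fourth moment is sufficient \citep{YBK} and necessary \citep{BSY} for almost sure convergence. \citet{WangYao} proved convergence of the largest singular value of the auto-covariance matrix. For $R_0$, \citet{Jiang} assumed four moments, and \citet{HM} gave a condition on the mixed moments of a normalized row. Recently \citet{LLLXZ} discovered that, under a finite variance, the limit in probability of $\lmax(R_0)$ is a step function of the tail index. Its outliers are caused by several coordinates taking very large values at the same time. We know of no earlier result on the largest singular value of $R_\tau$, $\tau\geq 1$, with an infinite fourth moment.

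The closest works to ours are \citet{LLL}, whose two theorems we sharpen to equivalences, and \citet{LLLXZ}. The former compares $R_\tau$ with $S_\tau$, which requires $\diag S_0$ to be close to the identity in norm. This fails for tail indices below four. The collision mechanism, the exponents $2+2/k$, and the strategy of resampling the large entries and reducing by a Schur complement to a matrix built from them appear, for lag zero, in the latter work. At a non-zero lag three things change. The quadratic form behind the matrix is indefinite, the reduced matrix depends on the spectral parameter, and the worst collisions are shared between two different times. We also obtain an almost sure criterion, allow every law of the entries, and treat many lags at once. Our main analytic tools are the theorems of \citet{BBvH} and \citet{BvH}.

Section 2 states the results and Section 3 proves them.

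\section{Main results}

\subsection{Preliminary}

For a symmetric matrix $M$, we write $F^M$ for its empirical spectral distribution (ESD) and $\spec M$ for its spectrum. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Let $F$ be the law on $[0,\infty)$ of \citet{LPY}, in the normalization of \citet[Theorem 2.1]{LLL}. Its Stieltjes transform $s_F(\zeta)=\int(u-\zeta)^{-1}dF(u)$ satisfies
\begin{equation}\label{cubic}
\zeta^2y^2s_F^3+\zeta y(y-1)s_F^2-\zeta s_F-1=0,
\end{equation}
and the largest point of its support is $b=\frac18\{-1+20y+8y^2+(1+8y)^{3/2}\}$.

Define
\[
\varphi(x)=\frac{y\,x^2(x+y-1)}{(x-1)^2}\quad(x>1),\qquad x_c=\frac{3+\sqrt{1+8y}}2 .
\]
The derivative $\varphi'(x)$ has the sign of $(x-1)(x-2)-2y$, so it is positive on $(x_c,\infty)$. Moreover $\varphi(x_c)=x_c^3(x_c-2)/4=b$. For an integer $k\ge1$, let $x_k$ be the larger root of
\begin{equation}\label{xk}
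x(x-k)=\lfloor k^2/4\rfloor\,\frac{x-1}{y}.
\end{equation}
Then $1=x_1<x_2<\cdots$ and $x_k\ge k$. Put
\[
\kappa=\kappa(y)=\min\{k:x_k>x_c\},\qquad b_k=\varphi(\max\{x_k,x_c\}),\qquad b_\infty=\infty .
\]
Thus $\kappa\ge2$ and $b=b_1=\dots=b_{\kappa-1}<b_\kappa<b_{\kappa+1}<\cdots$. Equivalently, $\kappa$ is the least $k$ for which $x_c(x_c-2)(x_c-k)<2\lfloor k^2/4\rfloor$. This gives $\kappa=\sqrt{2y}+O(1)$ for large $y$, and the following values (end points are rounded).
\begin{center}
\begin{tabular}{c|cccc}
$y$ & $(0,\,0.772)$ & $[0.772,\,2.206)$ & $[2.206,\,4.834)$ & $[4.834,\,8.265)$\\ \hline
$\kappa$ & 2&3&4&5\\
$2+2/\kappa$ & 3 & $8/3$ & $5/2$ & $12/5$
\end{tabular}
\end{center}

\subsection{Limiting spectral distribution}

The vectors $\boldsymbol\epsilon_i=(\epsilon_{i,1},\dots,\epsilon_{i,p})^\top$ are taken from one infinite array $(\epsilon_{i,j})_{i,j\ge1}$ of real random variables.
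\begin{itemize}
\item \textbf{Assumption (A).} The $\epsilon_{i,j}$ are independent copies of a non-constant variable $\xi$. No moment is assumed.
\item \textbf{Assumption (A$'$).} The $\epsilon_{i,j}$ are independent with mean $0$ and variance $1$, and their squares are uniformly integrable.
\item \textbf{Assumption (B).} $p=p(n)$ and $p/n\to y\in(0,\infty)$ as $n\to\infty$.
\end{itemize}
Our setting is (A). We include (A$'$) so that the sufficient conditions also cover entries that are not identically distributed. In both cases we write
\[
q(t)=\sup_{i,j}\Pp(|\epsilon_{i,j}|>t).
\]
A coordinate is constant over $n$ times with exponentially small probability, so almost surely $R_\tau$ is defined for all large $n$.

\begin{theorem}\label{T1}
Suppose that (A) and (B) hold, and let $\tau=\tau_n\in\{1,\dots,n-1\}$ be any sequence of lags. The following are equivalent.
\begin{enumerate}
\item[(a)] $F^{R_\tau^*}$ converges weakly to $F$ almost surely.
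\item[(b)] $F^{R_\tau^*}$ converges weakly to $F$ in probability.
\item[(c)] $\xi$ is in the domain of attraction of the normal law, that is, $t\mapsto\E\,\xi^2\mathbf 1\{|\xi|\le t\}$ is slowly varying at infinity.
\end{enumerate}
Statement (a) also holds under (A$'$) and (B).
\end{theorem}

\subsection{Limiting behaviour of the largest eigenvalue}

The almost sure behaviour is governed by the integrals
\[
\cI_k=\int_1^\infty t^{2k+1}q(t)^k\,dt .
\]
As $q$ is monotone, $\cI_k<\infty$ implies $t^{2+2/k}q(t)\to0$, and hence $\cI_{k+1}<\infty$.

\begin{theorem}\label{T2}
Suppose that (A) and (B) hold, and fix $\tau\ge1$. Let $k_*=\inf\{k\ge1:\cI_{k+1}<\infty\}$, with $\inf\emptyset=\infty$. Then
\[
\limsup_{n\to\infty}\lmax(R_\tau^*)=b_{k_*}\quad\text{almost surely.}
\]
Moreover, $\lmax(R_\tau^*)\to b$ almost surely if and only if $\cI_\kappa<\infty$. This condition remains sufficient under (A$'$) and (B).
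\end{theorem}

\begin{remark}
Under (A), $\E|\xi|^{2+2/\kappa}<\infty$ implies $\cI_\kappa<\infty$. So three moments suffice for every $y$, and the number of moments needed tends to two as $y\to\infty$. Independent standardized entries with bounded moments of order $4+\delta$ satisfy (A$'$) and $\cI_2<\infty$. Theorems \ref{T1} and \ref{T2} therefore contain Theorems 2.1 and 2.2 of \citet{LLL}.
\end{remark}

In applications several lags are examined together. Fix $\beta\in[0,1]$, and let $\cT_n\subset\{1,\dots,n-1\}$ be deterministic sets such that $|\cT_n|/n^\beta$ stays between two positive constants. A single lag, fixed or not, corresponds to $\beta=0$. Put
\[
\lambda_n=\max_{\tau\in\cT_n}\lmax(R_\tau^*),\qquad
\gamma_k=\min\Big\{\frac{1+\beta}{k},\frac1{\lceil k/2\rceil}\Big\},\qquad \alpha_k=2+2\gamma_k .
\]

\begin{theorem}\label{T3}
Suppose that (A) and (B) hold.
\begin{enumerate}
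\item[(a)] $\lambda_n\to b$ in probability if and only if $t^{\alpha_\kappa}q(t)\to0$ as $t\to\infty$. This condition remains sufficient under (A$'$) and (B).
\item[(b)] If $k\ge\kappa$, $t^{\alpha_k}q(t)\to\infty$ and $t^{\alpha_{k+1}}q(t)\to0$, then $\lambda_n\to b_k$ in probability.
\item[(c)] The sequence $(\lambda_n)$ is tight if and only if $q(t)=O(t^{-\alpha})$ for some $\alpha>2$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\kappa=2$, the critical exponent is $3+\beta$. It moves from $3$ for one lag to $4$ for all lags. The first outlier level is then $b_2=\frac14\big(1+2y+\sqrt{1+4y^2}\big)^2$. The two modes of convergence do differ. If $q(t)\asymp t^{-2-2/\kappa}(\log t)^{-1/\kappa}$ and $\tau$ is fixed, then $\lmax(R_\tau^*)\to b$ in probability, while its upper limit is $b_\kappa>b$ almost surely. We do not compute the limit law of $\lambda_n$ in the boundary case where $t^{\alpha_k}q(t)$ has a finite positive limit.
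\end{remark}

\subsection{Comparison with sample correlation matrix}

Let $\xi$ have finite variance and put $k_0=\lfloor\sqrt y\rfloor+2$. By \citet[Theorems 1.1, 1.2 and 1.12]{LLLXZ}, $\lmax(R_0)\to(1+\sqrt y)^2$ in probability if $t^{2+2/k_0}q(t)\to0$. If instead $t^{2+2/k}q(t)\to\infty$ and $t^{2+2/(k+1)}q(t)\to0$ for some $k\ge k_0$, the limit is $k+yk/(k-1)$. That level comes from $k$ coordinates that are very large at one time $i$.

Our level $b_k$ comes from $\lceil k/2\rceil$ coordinates that are very large at time $i$ and $\lfloor k/2\rfloor$ others that are very large at time $i+\tau$. The first harmful order grows like $\sqrt{2y}$ instead of $\sqrt y$. For example, take $y=0.9$ and Student noise with $2.8$ degrees of freedom. Then $\lmax(R_0)$ separates from the bulk, whereas $\lmax(R_\tau^*)\to b$ almost surely for every fixed $\tau\ge1$.

\section{Proofs}

We first reduce the norm of $R_\tau$ to a sparse matrix that depends only on the large entries. Theorem \ref{T1} follows from the Gaussian part of this reduction by replacing rows. Theorems \ref{T2} and \ref{T3} follow by counting configurations of large entries.

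Constants $c,C>0$ do not depend on $n$ or on the lag. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-K})$ for every $K$. We write ``$M_n=o(1)$ w.h.p.'' if $\|M_n\|\le\eta$ w.h.p.\ for each fixed $\eta>0$. A statement of this kind that is proved for every deterministic sequence of parameters is uniform in the parameters, as one sees by taking a nearly worst sequence.

\subsection{Reduction principle}

Let $\mathbf E$ be the $p\times n$ matrix with entry $\epsilon_{i,j}$ in position $(j,i)$. Let $e=n^{-1/2}(1,\dots,1)^\top$ and $P=I-ee^\top$. Let $\mathbf Y$ be obtained by scaling the rows of $\mathbf EP$ to unit length. A zero row is replaced by an independent uniform unit vector orthogonal to $e$. Let $\Pi$ be the permutation matrix with $\Pi_{i,i+\tau}=1$. Then $R_\tau=\mathbf Y\Pi\mathbf Y^\top$ and $\Pi e=e$, and $\Pi$ has zero diagonal.

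Write $\hat M=\diag(M,M)$. For any matrix $Y$ with $n$ columns, define
\[
A=\begin{pmatrix}0&\Pi\\ \Pi^\top&0\end{pmatrix},\qquad H(Y)=\hat YA\hat Y^\top,\qquad
L_z(Y)=\begin{pmatrix}zI&\hat Y\\ \hat Y^\top&A\end{pmatrix}.
\]
The eigenvalues of $H(Y)$ are the singular values of $Y\Pi Y^\top$ and their negatives. Since $A^2=I$,
\[
L_z(Y)=\begin{pmatrix}I&\hat YA\\0&I\end{pmatrix}\begin{pmatrix}z-H(Y)&0\\0&A\end{pmatrix}\begin{pmatrix}I&0\\A\hat Y^\top&I\end{pmatrix}.
\]
So $L_z(Y)$ is singular exactly when $z\in\spec H(Y)$, and for real $z$
\begin{equation}\label{dist}
\frac{\min\{1,\dist(z,\spec H(Y))\}}{(1+\|Y\|)^2}\le\dist(0,\spec L_z(Y))\le\dist(z,\spec H(Y)).
\end{equation}
The upper left block of $L_z(Y)^{-1}$ is $(z-H(Y))^{-1}$, and the lower right block is
\[
T_z(Y)=A+A\hat Y^\top(z-H(Y))^{-1}\hat YA .
\]

We parametrize $z>\sqrt b$ by $x>x_c$, through
\begin{equation}\label{param}
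m=\Big(\frac y{x+y-1}\Big)^{1/2},\qquad z=\sqrt{\varphi(x)}=\frac{mx}{1-m^2}=Z(m),\qquad Z(m):=\frac ym+\frac m{1-m^2}.
\end{equation}
As $dm/dx<0$ and $\varphi'(x)>0$, we have $-y/m^2<Z'(m)<0$.

We use three published results. For a symmetric $d\times d$ random matrix $M$, let $\sigma^2=\|\E(M-\E M)^2\|$, and let $v^2$ be the norm of the covariance matrix of its $d^2$ entries.
\begin{itemize}
\item[(F1)] \citep[Theorems 2.1 and 2.8]{BBvH}. Let $M=A_0+\sum_lg_lA_l$, with deterministic symmetric $A_l$ and independent standard Gaussian $g_l$. Let $M_{\rm free}=A_0\otimes1+\sum_lA_l\otimes s_l$, where $(s_l)$ is a free semicircular family in a $C^*$-algebra with faithful trace $\phi$. Put $Q(\zeta)=(\mathrm{id}\otimes\phi)(M_{\rm free}-\zeta)^{-1}$. For $t\ge0$, with probability at least $1-\exp(-t^2)$, every point of $\spec M$ is within $C\{\sqrt{v\sigma}(\log d)^{3/4}+vt\}$ of $\spec M_{\rm free}$. Also $\|\E(M-\zeta)^{-1}-Q(\zeta)\|\le v^2\sigma^2(\im\zeta)^{-5}$ for $\im\zeta>0$.
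\item[(F2)] \citep{HT,HRS}. For $\im\zeta>0$, $Q(\zeta)$ is the unique solution with positive definite imaginary part of $Q^{-1}=A_0-\zeta-\sum_lA_lQA_l$.
\item[(F3)] \citep[Section 2.2.1]{BvH}. Let $M$ be a deterministic symmetric matrix plus a sum of independent centered symmetric matrices, each of norm at most $\varrho$. Let $M'$ be Gaussian with the same mean and covariance. For $t\ge0$, with probability at least $1-d\exp(-t)$, the Hausdorff distance between $\spec M$ and $\spec M'$ is at most $C\{vt^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\}$.
\end{itemize}
The constants are universal. In the terms $vt$ and $vt^{1/2}$, the original statements have a parameter $\sigma_*\le v$ in place of $v$.

Let $\nu$ be the symmetric law whose image under $\lambda\mapsto\lambda^2$ is $F$.

\begin{lemma}\label{gauss}
Let $G$ be $p\times n$ with independent $N(0,1/n)$ entries, where $p/n\to y$, and let $1\le\tau_n\le n-1$.
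\begin{enumerate}
\item[(a)] W.h.p., $\|H(GP)\|=\sqrt b+o(1)$, and the L\'evy distance between $F^{H(GP)}$ and $\nu$ is $o(1)$.
\item[(b)] Fix $x>x_c$, with $m,z$ as in \eqref{param}. Let $U$ be deterministic, with $o(n)$ rows, $\|U\|=O(1)$ and $Ue=0$. Then $\hat UT_z(GP)\hat U^\top=\hat U(A-m)^{-1}\hat U^\top+o(1)$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x>x_c$, and put $L=L_z(G)$ and $y_n=p/n$. The matrix $L$ has the form in (F1), with $A_0=\diag(zI,A)$. Its coefficients $A_l$, $l\geq1$, are orthogonal in the Frobenius inner product, with squared norm $4/n$. Hence $v^2=4/n$. Also $\sigma^2=\max\{1,y_n\}$.

\emph{Step 1: a spectral gap at zero.} Consider the equation in $\mu$
\begin{equation}\label{mde}
z-\zeta=\frac{y_n}{\mu-\zeta}+\frac\mu{1-\mu^2}.
\end{equation}
At $(\zeta,y_n)=(0,y)$ it has the solution $\mu=m$, and $Z'(m)\neq0$. The implicit function theorem gives a solution $\mu$ that is analytic in $(\zeta,y_n)$ near $(0,y)$ and real for real arguments. At $(0,y)$,
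\[
\partial_\zeta\mu=\frac{1+y/m^2}{|Z'(m)|}>1 .
\]
So there is $c>0$ such that $\im\mu>\im\zeta$ whenever $|\zeta|<c$, $\im\zeta>0$ and $n$ is large. For such $\zeta$, the matrix
\[
Q=\diag\Big(\frac{\mu-\zeta}{y_n}I_{2p},\ (A-\mu)^{-1}\Big)
\]
has positive definite imaginary part. Since $(A-\mu)^{-1}=(A+\mu)/(1-\mu^2)$ and $\tr\Pi=0$,
\[
\sum_lA_lQA_l=\diag\Big(\frac\mu{1-\mu^2}I_{2p},\ (\mu-\zeta)I_{2n}\Big).
\]
By \eqref{mde} and (F2), $Q=Q(\zeta)$. The normalized trace of $Q(\zeta)$ is the Stieltjes transform of the spectral distribution of $L_{\rm free}$. It extends continuously to $(-c,c)$ with real values. As the trace is faithful, $\spec L_{\rm free}$ misses $(-c,c)$. Now (F1) with $t=\log n$ gives $\|L^{-1}\|\le2/c$ w.h.p.

\emph{Step 2: the inverse on small subspaces.} Put $Q_0=\diag((m/y)I,(A-m)^{-1})$. We claim that, for deterministic real $W$ with $o(n)$ columns and bounded norm,
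\begin{equation}\label{iso}
W^\top(L^{-1}-Q_0)W=o(1)\quad\text{w.h.p.}
\end{equation}
Fix a small $\eta>0$. Step 1 gives $\|(L-\ii\eta)^{-1}-L^{-1}\|\le C\eta$ w.h.p., and $\|Q(\ii\eta)-Q_0\|\le C\eta+o(1)$. By (F1), $\|\E(L-\ii\eta)^{-1}-Q(\ii\eta)\|\to0$. For unit vectors $w,w'$, the quantity $w^\top(L-\ii\eta)^{-1}w'$ is an $\eta^{-2}n^{-1/2}$-Lipschitz function of $\sqrt nG$. It therefore deviates from its mean by more than $\eta$ with probability at most $4\exp(-c\eta^6n)$. A $1/4$-net of the unit sphere in the range of $W$ has $9^{o(n)}$ points. A union bound over pairs of net points shows that the left side of \eqref{iso} has norm at most $C\eta$ w.h.p. This proves the claim.

\emph{Step 3: centering.} Let $W_0=\binom{0}{\hat e}$, which has two columns, and let $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $A\hat e=\hat eS$. The matrix $L_z(GP)$ acts as $S$ on the range of $W_0$, and as the compression of $L$ on the orthogonal complement. By \eqref{iso}, $W_0^\top L^{-1}W_0=(S-m)^{-1}+o(1)$ has a bounded inverse w.h.p. The formula for the inverse of a compression gives
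\begin{equation}\label{center}
L_z(GP)^{-1}=L^{-1}-L^{-1}W_0(W_0^\top L^{-1}W_0)^{-1}W_0^\top L^{-1}+W_0SW_0^\top .
\end{equation}
For $W=\binom0{\hat U^\top}$ we have $W^\top W_0=W^\top Q_0W_0=0$. So (b) follows from \eqref{iso} and \eqref{center}.

By \eqref{center} and \eqref{dist}, every $z>\sqrt b$ has a fixed neighbourhood that misses $\spec H(GP)$ w.h.p. Since $\|G\|\le C$ w.h.p., compactness gives $\|H(GP)\|\le\sqrt b+o(1)$ w.h.p.

\emph{Step 4: the ESD.} Applying \eqref{iso} to coordinate vectors gives $(2p)^{-1}\tr(z-H(G))^{-1}=m/y+o(1)$ w.h.p. Put
\[
\tilde m=y\int\frac{d\nu(\lambda)}{z-\lambda}=-yz\,s_F(z^2).
\]
This is positive and tends to $0$ as $z\to\infty$, and \eqref{cubic} says that $Z(\tilde m)=z$. As $Z$ is injective near $0$, we get $\tilde m=m$ for all large $z$. Probability measures on a fixed compact interval form a compact set, and they are separated by their Stieltjes transforms at large real points. Hence $F^{H(G)}$ is within $o(1)$ of $\nu$ w.h.p. The same holds for $H(GP)$, which differs from $H(G)$ by a matrix of rank at most two. This also gives $\|H(GP)\|\ge\sqrt b-o(1)$ w.h.p.
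\end{proof}

We now allow heavy tails, under the following condition.
\begin{itemize}
\item[(T)] The $\epsilon_{i,j}$ are independent with mean $0$ and variance $1$, and $q(t)\le Ct^{-\alpha}$ for some $\alpha\in(2,3]$.
\end{itemize}
Choose $c_0>0$ such that $\gamma:=\alpha(1/2-c_0)-1>0$, and put $h=n^{1/2-c_0}$. Call an entry \emph{large} if its modulus exceeds $h$. Let $B$ be obtained from $\mathbf E/\sqrt n$ by setting all other entries to zero, and let $B_j$ be its $j$th row. Define
\[
D=\diag\big((1+\|B_j\|^2)^{-1/2}\big),\qquad V=DB,\qquad C_0=D^2+VV^\top,\qquad C_\tau=V\Pi V^\top,
\]
and, with $m$ as in \eqref{param},
\[
K_\tau(x)=\begin{pmatrix}C_0&C_\tau/m\\ C_\tau^\top/m&C_0\end{pmatrix}.
\]
The rows of $V$ have norm at most one, and $C_0$ has unit diagonal.

\begin{proposition}\label{red}
Assume (T) and (B), and fix $x>x_c$ and $\eta>0$. There is a constant $N_0$, depending only on $\gamma$, such that the following holds with probability $1-O(n^{-2})$. Every row and column has at most $N_0$ large entries, and for all $1\le\tau\le n-1$:
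\begin{enumerate}
\item[(i)] $\|R_\tau\|\ge\sqrt b-\eta$;
\item[(ii)] if $\lmax(K_\tau(x))\le x-\eta$, then $\|R_\tau\|\le\sqrt{\varphi(x)}+\eta$;
\item[(iii)] if $\lmax(K_\tau(x))\ge x+\eta$, then $\|R_\tau\|\ge\sqrt{\varphi(x)}-\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
An entry is large with probability at most $Cn^{-1-\gamma}$. So some row or column has more than $N_0$ large entries with probability $O(n^{1-\gamma N_0})$; take $N_0=\lceil3/\gamma\rceil$. By Chernoff's bound there are at most $n^{1-\gamma/2}$ large entries in all, w.h.p. We condition on a value of $B$ with these two properties. Then $\|V\|\le\sqrt{N_0}$, and $V$ has $o(n)$ non-zero rows and columns. It suffices to prove (i)--(iii) w.h.p.\ for every sequence of such matrices $B$ and of lags. A union bound over $\tau$ then finishes the proof.

\emph{Step 1: resampling.} Form $\mathbf E'$ by replacing each large entry with an independent sample from the law of that entry conditioned not to be large. Given $B$, the entries of $\mathbf E'$ are independent and have these conditioned laws. Their means are $O(h^{1-\alpha})$ and their variances are $1+O(h^{2-\alpha})$. Let $X$ be obtained by centering each of them and scaling it to variance $1/n$. Then $|X_{ji}|\le Cn^{-c_0}$.

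We have $\|\mathbf E-\mathbf E'-\sqrt nB\|\le N_0h=o(\sqrt n)$. The matrix of means of $\mathbf E'/\sqrt n$ has norm $O(\sqrt n\,h^{1-\alpha})=O(n^{-c_0-\gamma})$. By the matrix Bernstein inequality, correcting the variances changes the matrix by $O(h^{2-\alpha}\log n)$ in norm, w.h.p. Hence, w.h.p.,
\[
D\mathbf EP/\sqrt n=Y(X)+o(1),\qquad\text{where}\quad Y(X):=(DX+V)P .
\]
By (F3) applied to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, we have $\|X\|\le C$ w.h.p. Bernstein's inequality gives $\|X_j\|=1+o(1)$ and $X_je=o(1)$ for all rows, w.h.p. Also $|X_jV_j^\top|\le Cn^{-c_0}$, $|V_je|\le Cn^{-1/2}$ and $D_{jj}^2+\|V_j\|^2=1$. So all rows of $Y(X)$ have norm $1+o(1)$. Since $\mathbf Y$ is obtained by normalizing the rows of $D\mathbf EP/\sqrt n$, we conclude that $\mathbf Y=Y(X)+o(1)$ w.h.p.

\emph{Step 2: passage to Gaussian entries.} For real $z$, the matrix $L_z(Y(X))$ is an affine function of the independent entries of $X$. It satisfies the hypotheses of (F3) with $\varrho=O(n^{-c_0})$, $\sigma=O(1)$ and $v=O(n^{-1/2})$, because $D$ and $P$ are contractions. Its Gaussian counterpart is $L_z(Y(G))$. Take $t=(\log n)^2$. W.h.p., the two spectra are within $n^{-c_0/4}$ of each other for all $z\in n^{-1}\mathbb Z\cap[-C,C]$. Both $Y(X)$ and $Y(G)$ have bounded norm w.h.p. So \eqref{dist} shows that $\spec H(Y(X))$ and $\spec H(Y(G))$ are within Hausdorff distance $o(1)$. Therefore
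\begin{equation}\label{univ}
\|R_\tau\|=\lmax(H(Y(G)))+o(1)\quad\text{w.h.p.}
\end{equation}

\emph{Step 3: a Schur complement.} Let $J$ be the set of rows that contain a large entry. The rows of $Y(G)$ outside $J$ form a matrix $G_0P$, to which Lemma \ref{gauss} applies. Since $H(G_0P)$ is a principal submatrix of $H(Y(G))$, (i) follows.

The rows in $J$ form $U=(D_JG_J+V_J)P$, which is independent of $G_0$. Since $|J|=o(n)$, we have w.h.p.
\[
G_JG_J^\top=I+o(1),\qquad G_J\Pi G_J^\top=o(1),\qquad G_JW=o(1)\quad\text{for }W=e,\ V_J^\top,\ \Pi V_J^\top,\ \Pi^\top V_J^\top .
\]
Indeed, the means are $I$, $0$ and $0$. For fixed unit vectors, each bilinear form deviates from its mean by a fixed amount with probability $O(\exp(-cn))$, by the Hanson--Wright inequality or the Gaussian tail bound. Nets of size $9^{o(n)}$ then give the norm estimates. Also $\|V_Je\|=o(1)$, because $V$ has $o(n)$ non-zero columns. It follows that $UU^\top$ and $U\Pi U^\top$ are within $o(1)$ of the $J\times J$ blocks of $C_0$ and $C_\tau$.

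Let $z=\sqrt{\varphi(x)}$. W.h.p.\ $z-H(G_0P)$ is positive definite. Apply Lemma \ref{gauss}(b) conditionally on $U$, and use \eqref{param}. The Schur complement of $z-H(G_0P)$ in $z-H(Y(G))$ is
\[
z-\hat UT_z(G_0P)\hat U^\top=z-\frac{\hat U(A+m)\hat U^\top}{1-m^2}+o(1)=\frac m{1-m^2}\,(x-K_J)+o(1),
\]
where $K_J$ is the restriction of $K_\tau(x)$ to the two copies of $J$. Now $K_\tau(x)$ is the direct sum of $K_J$ and an identity matrix, and $x>1$. Under the hypothesis of (ii), $z-H(Y(G))$ is thus positive definite. Under that of (iii), it is not. Together with \eqref{univ}, this proves (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

Let $u_1^\top,\dots,u_p^\top$ be the rows of $\mathbf Y$. They are independent unit vectors orthogonal to $e$. Under (A) they have a common exchangeable law. In that case let $u=(u(1),\dots,u(n))^\top$ have this law, and put $\theta_n=\E\sum_iu(i)^4\in[1/n,1]$. Write $\mu_{31}=\E\,u(1)^3u(2)$, and so on. The identities $\sum u(i)=0$ and $\sum u(i)^2=1$ give $\E\,uu^\top=P/(n-1)$ and
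\begin{equation}\label{mom}
\begin{gathered}
\mu_4=\frac{\theta_n}n,\qquad \mu_{22}=\frac{1-\theta_n}{n(n-1)},\qquad \mu_{31}=-\frac{\mu_4}{n-1},\\
\mu_{211}=-\frac{\mu_{31}+\mu_{22}}{n-2}=O(n^{-3}),\qquad \mu_{1111}=-\frac{3\mu_{211}}{n-3}=O(n^{-4}).
\end{gathered}
\end{equation}

\begin{lemma}\label{quad}
Under (A), condition (c) of Theorem \ref{T1} is equivalent to $\theta_n\to0$. Under (A) and (c), or under (A$'$),
\begin{equation}\label{Q}
\max_{j\le p}\ \sup_{\|M\|\le1}\E\,\big|u_j^\top Mu_j-n^{-1}\tr M\big|\to0 ,
\end{equation}
where $M$ ranges over deterministic complex matrices.
\end{lemma}

\begin{proof}
Assume (A). If $\E\xi^2<\infty$, we may center $\xi$ without affecting $u$ or (c). Let $w$ be the vector $(\xi_1,\dots,\xi_n)^\top$ of independent copies of $\xi$, scaled to unit length. Then $e^\top w\to0$ almost surely. For finite variance this is the law of large numbers. For infinite variance it follows from
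\[
|e^\top w|\le K\Big(\frac1n\sum_i\xi_i^2\Big)^{-1/2}+\Big(\frac1n\#\{i:|\xi_i|>K\}\Big)^{1/2}
\]
by letting $n\to\infty$ and then $K\to\infty$. So $u=Pw/\|Pw\|$ satisfies $\|u-w\|\to0$. Hence $\theta_n\to0$ if and only if $\max_i\xi_i^2/\sum_i\xi_i^2\to0$ in probability. By the theorem of \citet{OB}, this happens if and only if the truncated mean of $\xi^2$ is slowly varying, which is (c).

For \eqref{Q} we may take $M$ real and symmetric. Under (A) the variables $u(i)^2$ are exchangeable with sum one. So $\sum_iM_{ii}u(i)^2$ has mean $n^{-1}\tr M$ and variance at most $2\theta_n$. For the off-diagonal part $M'$, which has norm at most $2$, expanding the square and using \eqref{mom} gives
\begin{equation}\label{off}
\E(u^\top M'u)^2\le C\big\{n^{-2}\|M'\|_{\rm F}^2+n^{-3}\cdot n\|M'e\|^2+n^{-4}\cdot n^2(e^\top M'e)^2\big\}=O(1/n).
\end{equation}
This proves \eqref{Q} under (A) and (c).

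Under (A$'$), let $w^\top$ be the $j$th row of $\mathbf E/\sqrt n$. The off-diagonal part of $w^\top Mw$ has mean zero and variance at most $2/n$. The sum $n^{-1}\sum_iM_{ii}(\epsilon_{i,j}^2-1)$ tends to $0$ in $L^1$, by truncation and uniform integrability. In particular $\|w\|\to1$ in probability. As $\E(e^\top w)^2=1/n$, we get $\|u_j-w\|\to0$ in probability. These estimates are uniform in $j$ and $M$, and the variable in \eqref{Q} is bounded. So \eqref{Q} holds.
\end{proof}

\begin{proof}[Proof that \eqref{Q} implies (a)]
We replace the rows one at a time. For the role of conditions like \eqref{Q} in the Mar\v cenko--Pastur theorem, see \citet{BaiZhou} and \citet{Yaskov}.

Fix $\zeta$ with $\im\zeta>0$. For $0\le\eta<\im\zeta$, let $L^\eta(Y)$ be $L_\zeta(Y)$ with $A$ replaced by $A+\ii\eta$. Let $g_\eta(Y)$ be the trace of the upper left block of its inverse:
\[
g_\eta(Y)=\tr\big(\zeta-\hat Y(A+\ii\eta)^{-1}\hat Y^\top\big)^{-1}.
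\]
The matrix inverted here has imaginary part at least $\im\zeta$, and $\|(A+\ii\eta)^{-1}-A\|\le\eta$. If $Y$ has $p$ unit rows, the resolvent identity therefore gives
\begin{equation}\label{reg}
|g_\eta(Y)-g_0(Y)|\le2p\,\eta\,(\im\zeta)^{-2}.
\end{equation}

Let $\eta>0$, let $Y_0$ have $p-1$ rows, and let $N=L^\eta(Y_0)^{-1}$ have blocks $N_{11},\dots,N_{22}$. Then $\|N\|\le1/\eta$ and $\im N\le0$. By block inversion, appending a unit row $w^\top$ to $Y_0$ increases $g_\eta$ by
\[
\tr\big[(\zeta-M_1)^{-1}(I_2+M_2)\big],\qquad M_1=\hat w^\top N_{22}\hat w,\qquad M_2=\hat w^\top N_{21}N_{12}\hat w .
\]
This is a Lipschitz function of $(M_1,M_2)$ on the convex set where $\im M_1\le0$ and $\|M_2\|\le\eta^{-2}$. The entries of $M_1$ and $M_2$ are quadratic forms in $w$ with bounded matrices. So, if $w$ is independent of $Y_0$ and satisfies \eqref{Q}, the conditional expectation of the increment does not depend on the law of $w$, up to a uniform $o(1)$.

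Let $\mathbf Y^G$ be the matrix $\mathbf Y$ for independent Gaussian data. After $p$ replacements we obtain $\E g_\eta(\mathbf Y)-\E g_\eta(\mathbf Y^G)=o(p)$. By \eqref{reg}, the same holds for $\eta=0$. Since $\mathbf Y^G=GP+o(1)$ w.h.p., Lemma \ref{gauss}(a) gives
\[
(2p)^{-1}\E g_0(\mathbf Y)\to\int(\zeta-\lambda)^{-1}d\nu(\lambda).
\]
Changing one row changes $H(\mathbf Y)$ by a matrix of rank at most four, and so changes $g_0$ by at most $C/\im\zeta$. By the bounded differences inequality and the Borel--Cantelli lemma, $(2p)^{-1}g_0(\mathbf Y)$ has the same limit almost surely. Using a countable dense set of $\zeta$, we get $F^{H(\mathbf Y)}\to\nu$ almost surely, which is (a).
\end{proof}

Clearly (a) implies (b), so one implication remains.

\begin{proof}[Proof that (b) implies (c)]
We show that
\begin{equation}\label{second}
p^{-1}\E\tr(R_\tau^*)^2=y^3+2y^2+y\theta_n^2+o(1).
\end{equation}
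Write $r_{jk}=u_j^\top\Pi u_k$. By \eqref{off}, $\E r_{jj}^4\le\E r_{jj}^2=O(1/n)$. By the triangle inequality for the norm $(p^{-1}\E\tr(MM^\top)^2)^{1/4}$, we may therefore delete the diagonal of $R_\tau$. It remains to sum $\E\,r_{jk}r_{j'k}r_{j'k'}r_{jk'}$ over the indices with $\{j,j'\}\cap\{k,k'\}=\emptyset$.

Recall that $\E\,uu^\top=P/(n-1)$. The terms with $j\ne j'$ and $k\ne k'$ equal $(n-1)^{-3}$, and contribute $y^3$ to \eqref{second}. The terms with exactly one of $j=j'$, $k=k'$ equal $(n-1)^{-2}$, and contribute $2y^2$. For a fixed unit vector $w\perp e$,
\[
\E(u^\top w)^4=\mu_4\sum_iw(i)^4+O(n^{-2}).
\]
Indeed, the other moments in \eqref{mom} are $O(n^{-2})$, and their coefficients are polynomials in the bounded sums $\sum_iw(i)^l$, $1\le l\le4$. Taking $w=\Pi u_k$ gives $\E r_{jk}^4=\theta_n^2/n+O(n^{-2})$ for $j\ne k$. This proves \eqref{second}.

Next, $\|\E\exp(uu^\top)\|\le1+2/(n-1)$. Applying the Golden--Thompson inequality once for each row gives $\E\tr\exp(\mathbf Y^\top\mathbf Y)\le n(1+2/(n-1))^p\le Cn$. By H\"older's inequality for Schatten norms,
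\[
\E\tr(R_\tau^*)^3\le\E\tr(\mathbf Y^\top\mathbf Y)^6\le Cn .
\]
By uniform integrability, (b) forces the left side of \eqref{second} to converge to the second moment of $F$. That moment is $y^3+2y^2$, as the Gaussian case shows. So $\theta_n\to0$, and Lemma \ref{quad} gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

The matrix $R_\tau$, and all our conditions on $q$, are unaffected by an affine change of $\xi$. Under (A), if $q(t)=O(t^{-\alpha})$ for some $\alpha>2$, we therefore standardize $\xi$ and assume (T).

Let $M_{r,s}(x)$ be the symmetric matrix with two diagonal blocks of ones, of sizes $r$ and $s$, and with all other entries equal to $1/m$. Since $m^{-2}=1+(x-1)/y$, its largest eigenvalue is the positive root of
\[
\lambda(\lambda-r-s)=rs\,(x-1)/y .
\]
Subject to $r+s\le k$, this root is largest for $r=\lceil k/2\rceil$ and $s=\lfloor k/2\rfloor$. Call that value $\Lambda_k(x)$. By \eqref{xk}, for $x>x_c$,
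\begin{equation}\label{sign}
\Lambda_k(x)-x\ \text{ has the sign of }\ x_k-x,\qquad\text{and}\qquad\Lambda_{2s}(x)=s(1+1/m).
\end{equation}

Suppose that some positions $(j,i)$ of the data matrix are \emph{marked}. Define a graph $\Gamma_\tau$ on $\{1,\dots,p\}\times\{1,2\}$. Two distinct vertices $(j,a)$ and $(j',a')$ are adjacent if, for some $i$, both $(j,i)$ and $(j',i+(a'-a)\tau)$ are marked. Let $\Gamma_0$ be the subgraph induced on the vertices $(j,1)$; it does not depend on $\tau$.

\begin{lemma}\label{comp}
Let $p=O(n)$, $k\ge2$ and $1\le\tau\le n-1$. Suppose that the positions are marked independently, each with probability at most $q_0\le1/n$. Then
\begin{align*}
\Pp(\Gamma_\tau\text{ has a component with at least $k$ vertices})&\le C\{n(nq_0)^k+(nq_0)^{k/2}\},\\
\Pp(\Gamma_0\text{ has a component with at least $k$ vertices})&\le Cn(nq_0)^k .
\end{align*}
\end{lemma}

\begin{proof}
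Call two positions $(j,i)$ and $(j',i')$ neighbours if $j=j'$ or $i'-i\in\{0,\pm\tau\}$. Every position has $O(n)$ neighbours. Let $\cC$ be a connected set of exactly $k$ vertices of $\Gamma_\tau$, and let $\mathcal P$ be the set of marked positions in the rows that occur in $\cC$. Then $\mathcal P$ is connected for the neighbour relation, and it meets each of these rows.

Suppose first that $\cC$ involves $k$ different rows, as is always the case in $\Gamma_0$. Then $\mathcal P$ contains a connected set of $k$ positions. There are $O(n^{k+1})$ such sets, so this case has probability at most $Cn^{k+1}q_0^k$.

Otherwise $\cC$ contains both copies of some row. Among the paths in $\cC$ that join the two copies of a row, choose a shortest one, $(j_0,a_0),\dots,(j_\ell,a_\ell)$. Then $j_\ell=j_0$, $a_\ell\ne a_0$, and $j_1,\dots,j_\ell$ are distinct. For $1\le l\le\ell$ there are marked positions $(j_{l-1},i_l)$ and $(j_l,i_l')$ with $i_l'=i_l+(a_l-a_{l-1})\tau$. Put $i_{\ell+1}=i_1$, and let $g$ be the number of $l$ with $i'_l\ne i_{l+1}$.

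If $g=0$, then $i_1=i_1\pm\tau$ modulo $n$, which is impossible. So $g\ge1$. These marked positions number exactly $\ell+g$. Up to boundedly many choices, they are determined by the $\ell$ rows and by the $g$ times $i_{l+1}$ with $i_l'\ne i_{l+1}$. Hence there are $O(n^{\ell+g})$ possibilities for them.

The set $\mathcal P$ is connected and has at least $k/2$ elements. By adding one neighbour at a time, we can enlarge our set within $\mathcal P$ to size $N=\max\{\ell+g,\lceil k/2\rceil\}\le2k$. There are $O(n^N)$ possible results. So this case has probability at most $C\sum_{k/2\le N\le2k}(nq_0)^N\le C(nq_0)^{k/2}$.
\end{proof}

\begin{lemma}\label{upper}
Assume (T) and (B), and fix $k\ge1$ and $\eta>0$. Mark the positions with $|\epsilon_{i,j}|>\delta\sqrt n$, where $\delta>0$ is a sufficiently small constant. With probability $1-O(n^{-2})$, the bound $\lmax(R_\tau^*)\le b_k+\eta$ holds for every $\tau$ for which one of the following is true:
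\begin{enumerate}
\item[(1)] all components of $\Gamma_\tau$ have at most $k$ vertices;
\item[(2)] $k$ is even and all components of $\Gamma_0$ have at most $k/2$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $x>\max\{x_k,x_c\}$ with $\varphi(x)<b_k+\eta$. By \eqref{sign}, $\Lambda_k(x)<x$. By Proposition \ref{red}(ii), it suffices to prove that $\lmax(K_\tau(x))\le\Lambda_k(x)+C\delta$ when every row and column has at most $N_0$ large entries.

Let $V'$ keep only the marked entries of $V$. Then $\|V-V'\|\le N_0\delta$. Let $C_0'$ be $V'V'^\top$ with its diagonal replaced by ones, put $C'_\tau=V'\Pi V'^\top$, and build $K'$ from these as before. Then $\|C_0-C_0'\|$ and $\|K_\tau(x)-K'\|$ are $O(\delta)$. All entries of $C_0'$ and $C'_\tau$ have modulus at most one.

The matrix $K'$ is block diagonal along the components of $\Gamma_\tau$. Consider a component with $r$ vertices $(j,1)$ and $s$ vertices $(j,2)$. The moduli of the entries of its block are bounded by the entries of $M_{r,s}(x)$. In case (1), it follows that $\lmax(K')\le\Lambda_k(x)$.

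In case (2), the same reasoning gives $\|C_0'\|\le k/2$. Since $\|C_\tau\|\le\|V\|^2\le\|C_0\|$, we get
\[
\lmax(K_\tau(x))\le(1+1/m)\|C_0\|\le\Lambda_k(x)+C\delta .\qedhere
\]
\end{proof}

We turn to lower bounds, and assume (A). Fix $\delta\in(0,1)$. Say that row $j$ is \emph{pinned} at time $i$ if
\[
\delta^2\epsilon_{i,j}^2\ge n+\sum_{i'\le n,\ i'\ne i}\epsilon_{i',j}^2 .
\]
Let $\rho_n$ be the probability of this event. A row is pinned at one time at most, so $n\rho_n\le1$. Under (T), Markov's inequality gives
\begin{equation}\label{rho}
\rho_n\ge\tfrac12\,q(\sqrt{3n}/\delta).
\end{equation}
Let $k\ge2$, $r=\lceil k/2\rceil$ and $s=\lfloor k/2\rfloor$. Fix a deterministic set $\mathcal R_n$ of at least $cn$ rows; unless stated otherwise, it is the set of all rows. Let $\cE_{n,k}$ be the event that, for some $i$ and some $\tau\in\cT_n$, at least $r$ rows of $\mathcal R_n$ are pinned at $i$ and at least $s$ are pinned at $i+\tau$.

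\begin{lemma}\label{lower}
Assume (A) and (B), and put $\omega_n=n^{\alpha_k/2}\rho_n$.
\begin{enumerate}
\item[(a)] For large $n$ with $\omega_n>0$, we have $\Pp(\cE_{n,k})\ge\{1+C(\omega_n^{-1}+\omega_n^{-k})\}^{-1}$.
\item[(b)] Assume also (T), and let $k\ge\kappa$ and $\eta>0$. If $\delta$ is small enough, then
\[
\Pp(\cE_{n,k}\cap\{\lambda_n<b_k-\eta\})=O(n^{-2}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $\mathcal R_n$ into two halves. Let $\mathcal S_1$ be the set of times at which at least $r$ rows of the first half are pinned. Define $\mathcal S_2$ likewise, with $s$ rows of the second half. These two sets are independent. Put $\pi_a=\Pp(i\in\mathcal S_a)$. Divide the halves into $r$ and $s$ groups of comparable size, and ask for one pinned row in each group. This gives $\pi_1\ge c(n\rho_n)^r$ and $\pi_2\ge c(n\rho_n)^s$.

For $i\ne i'$ we have $\Pp(i,i'\in\mathcal S_a)\le\pi_a^2$. Indeed, given the number of rows pinned at $i$, the number pinned at $i'$ is binomial and stochastically decreasing in the first number.

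Let $N$ count the pairs $(i,\tau)$ with $\tau\in\cT_n$, $i\in\mathcal S_1$ and $i+\tau\in\mathcal S_2$. Then $\E N=n|\cT_n|\pi_1\pi_2$. Sort the terms of $N^2$ according to whether the two values of $i$ agree and whether the two values of $i+\tau$ agree. This gives
\[
\frac{\E N^2}{(\E N)^2}\le1+\frac1{n\pi_1}+\frac1{n\pi_2}+\frac1{n|\cT_n|\pi_1\pi_2}.
\]
Now $n\rho_n=\omega_nn^{-\gamma_k}$, where $s\gamma_k\le r\gamma_k\le1$ and $k\gamma_k\le1+\beta$. So the right side is at most $1+C(\omega_n^{-r}+\omega_n^{-s}+\omega_n^{-k})$. The claim follows from $\Pp(N>0)\ge(\E N)^2/\E N^2$.

(b) Choose $x\in(x_c,x_k)$ with $\varphi(x)>b_k-\eta$. By \eqref{sign}, $\Lambda_k(x)>x$. If row $j$ is pinned at $i$, then $V_{ji}^2\ge1/(1+\delta^2)$. So $V_j$ is within $O(\delta)$ of the $i$th coordinate vector, up to sign. On $\cE_{n,k}$, take the first copies of $r$ rows pinned at $i$ and the second copies of $s$ rows pinned at $i+\tau$. After conjugation by a diagonal sign matrix, the corresponding principal submatrix of $K_\tau(x)$ is $M_{r,s}(x)+O(\delta)$. Hence $\lmax(K_\tau(x))\ge\Lambda_k(x)-C\delta$, and Proposition \ref{red}(iii) applies.
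\end{proof}

The last lemma handles all laws outside the scope of (T).

\begin{lemma}\label{div}
Assume (A) and (B), and suppose that $t^\alpha q(t)$ is unbounded for every $\alpha>2$. Then $\limsup_n\Pp(\|R_{\tau_n}\|\ge K)=1$ for every $K$ and every sequence of lags.
\end{lemma}

\begin{proof}
Take an integer $r\ge\max\{1,2K\}$, put $k=2r$, and fix $2<\alpha<\alpha'<2+2/k$. There are $t_l\to\infty$ such that, with $q_l=q(t_l)$,
\[
a_l:=2t_l^\alpha q_l\ge\sup_{t\le t_l}t^\alpha q(t),\qquad a_l\to\infty .
\]
Then
\[
\E\,\xi^2\mathbf 1\{|\xi|\le t_l\}\le\int_0^\infty2t\min\{1,a_lt^{-\alpha}\}\,dt=Ca_l^{2/\alpha}.
\]
Take $n=\lfloor q_l^{-2/\alpha'}\rfloor$. Then $nq_l\to0$ and $na_l^{2/\alpha}=o(t_l^2)$. Hence $t_l^{-2}(n+\sum_{i'\ne i}\epsilon_{i',j}^2)\to0$ in probability. For each fixed $\delta$ and all large $l$, this gives $\rho_n\ge q_l/2\ge cn^{-\alpha'/2}$.

Apply Lemma \ref{lower}(a) with $\cT_n=\{\tau_n\}$ and $\beta=0$. Along this subsequence $\omega_n\to\infty$, so $\Pp(\cE_{n,k})\to1$. A row of $\mathbf Y$ pinned at $i$ is within $O(\delta)+o(1)$ of the $i$th coordinate vector, up to sign. On $\cE_{n,k}$, therefore, $R_{\tau_n}$ has an $r\times r$ submatrix within $O(\delta)+o(1)$ of a rank-one matrix of signs. For small $\delta$ its norm is at least $r/2\ge K$.
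\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Take $\cT_n=\{\tau\}$ and $\beta=0$. Suppose first that $k_*=\infty$. A bound $q(t)=O(t^{-\alpha})$ with $\alpha>2$ would make $\cI_k$ finite for $k>2/(\alpha-2)$. So Lemma \ref{div} applies, and $\limsup\lmax(R_\tau^*)=\infty$ almost surely.

From now on let $k_*<\infty$, so that (T) holds. Proposition \ref{red}(i) and the Borel--Cantelli lemma give
\begin{equation}\label{liminf}
\liminf_n\lmax(R_\tau^*)\ge b\quad\text{almost surely.}
\end{equation}

\emph{Upper bound.} Put $k=k_*+1$ and fix $\delta>0$. For $N=2^l$, consider the data matrix with $\lceil2yN\rceil$ rows and $N$ columns, with times read modulo $N$. Mark its entries of modulus above $\delta\sqrt{N/2}$, and put $q_N=q(\delta\sqrt{N/2})$. Call $N$ bad if the resulting graph has a component with at least $k$ vertices, or if one of the first $\tau$ columns contains a mark. By Lemma \ref{comp}, for large $N$,
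\[
\Pp(N\text{ is bad})\le C(N^{k+1}q_N^k+Nq_N).
\]
The first term is summable over $l$, because $\cI_k<\infty$ and $q$ is monotone. The second is $O(N^{-1/k})$. So almost surely only finitely many $N$ are bad.

Let $N$ be large and not bad, and let $N/2<n\le N$. Consider the graph $\Gamma_\tau$ for sample size $n$ and threshold $\delta\sqrt n$. An edge that wraps around modulo $n$ would need a mark in one of the first $\tau$ columns. So this graph is a subgraph of the one just considered, and its components have at most $k_*$ vertices. Lemma \ref{upper} and the Borel--Cantelli lemma give $\limsup\lmax(R_\tau^*)\le b_{k_*}$ almost surely.

If $\cI_\kappa<\infty$, then $k_*<\kappa$ and $b_{k_*}=b$. With \eqref{liminf}, this gives almost sure convergence to $b$. This part of the argument used only (T), so it is also valid under (A$'$).

\emph{Lower bound.} It remains to treat the case $k:=k_*\ge\kappa$, in which $\cI_k=\infty$. For $N=2^l$ let $\mathcal R_N=\{j:p(N/2)<j\le p(N)\}$. For large $l$ these sets are disjoint and have at least $yN/3$ elements, so the events $\cE_{N,k}$ are independent. By Lemma \ref{lower}(a) and \eqref{rho},
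\[
\Pp(\cE_{N,k})\ge c\min\big\{1,\ N^{k+1}q(\sqrt{3N}/\delta)^k\big\}.
\]
The sum over $l$ diverges, because $\cI_k=\infty$. So almost surely infinitely many of these events occur. Lemma \ref{lower}(b) gives $\limsup\lmax(R_\tau^*)\ge b_{k_*}>b$ almost surely. This proves the formula for the upper limit, and also the necessity of $\cI_\kappa<\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

We first show that, under (A) or (A$'$), for $k\ge2$ and $\eta>0$,
\begin{equation}\label{ub}
t^{\alpha_k}q(t)\to0\quad\Longrightarrow\quad\Pp(b-\eta\le\lambda_n\le b_{k-1}+\eta)\to1 .
\end{equation}
Here (T) holds, and the lower bound is Proposition \ref{red}(i). Mark the entries of modulus above $\delta\sqrt n$, and put $q_0=q(\delta\sqrt n)$. Then $nq_0=o(n^{-\gamma_k})$.

Suppose that $\gamma_k=(1+\beta)/k$. By Lemma \ref{comp}, the probability that some $\Gamma_\tau$ with $\tau\in\cT_n$ has a component with at least $k$ vertices is at most
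\[
Cn^\beta\{n(nq_0)^k+(nq_0)^{k/2}\}=o(1)+o(n^{(\beta-1)/2})=o(1).
\]
So case (1) of Lemma \ref{upper} applies, with $k-1$ in place of $k$.

Otherwise $k=2r-1$ is odd, $r\ge2$ and $\gamma_k=1/r$. The probability that $\Gamma_0$ has a component with at least $r$ vertices is at most $Cn(nq_0)^r=o(1)$. So case (2) of Lemma \ref{upper} applies, with $k-1=2(r-1)$ in place of $k$. This proves \eqref{ub}.

Since $\alpha_k\to2$, \eqref{ub} gives tightness whenever $q(t)=O(t^{-\alpha})$ for some $\alpha>2$. Lemma \ref{div} gives the converse, and (c) follows.

Under the hypotheses of (b), \eqref{ub} gives $\lambda_n\le b_k+\eta$ with probability tending to one. By \eqref{rho}, $\omega_n\to\infty$ for every $\delta$. So Lemma \ref{lower} gives $\lambda_n\ge b_k-\eta$ with probability tending to one. This proves (b).

The sufficiency in (a) is \eqref{ub} with $k=\kappa$. For the necessity, suppose that $\limsup_tt^{\alpha_\kappa}q(t)>0$. By (c), we may assume (T). Since $q$ is monotone, \eqref{rho} gives $\limsup_n\omega_n>0$ for $k=\kappa$ and every $\delta$. By Lemma \ref{lower},
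\[
\limsup_n\Pp\{\lambda_n\ge(b+b_\kappa)/2\}>0 .
\]
As $b_\kappa>b$, the sequence $\lambda_n$ does not converge to $b$ in probability. \qed

\begin{thebibliography}{99}
\small

\bibitem[Bai et al.(1988)]{BSY}
Bai, Z. D., Silverstein, J. W. and Yin, Y. Q. (1988). A note on the largest eigenvalue of a large dimensional sample covariance matrix. \emph{J. Multivariate Anal.} \textbf{26}, 166--168.

\bibitem[Bai and Zhou(2008)]{BaiZhou}
Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} \textbf{18}, 425--442.

\bibitem[Bandeira et al.(2023)]{BBvH}
Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} \textbf{234}, 419--487. arXiv:2108.06312.

\bibitem[Brailovskaya and van Handel(2024)]{BvH}
Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} \textbf{34}, 1734--1838. arXiv:2201.05142.

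\bibitem[D\"ornemann and Heiny(2022)]{DH}
D\"ornemann, N. and Heiny, J. (2022). Limiting spectral distribution for large sample correlation matrices. arXiv:2208.14948.

\bibitem[Fan et al.(2022)]{FGZ}
Fan, J., Guo, J. and Zheng, S. (2022). Estimating number of factors by adjusted eigenvalues thresholding. \emph{J. Amer. Statist. Assoc.} \textbf{117}, 852--861.

\bibitem[Haagerup and Thorbj{\o}rnsen(2005)]{HT}
Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} \textbf{162}, 711--775.

\bibitem[Heiny and Mikosch(2018)]{HM}
Heiny, J. and Mikosch, T. (2018). Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices. \emph{Stochastic Process. Appl.} \textbf{128}, 2779--2815.

\bibitem[Heiny and Yao(2022)]{HeinyYao}
Heiny, J. and Yao, J. (2022). Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. \emph{Ann. Statist.} \textbf{50}, 3249--3280.

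\bibitem[Helton et al.(2007)]{HRS}
Helton, J. W., Rashidi Far, R. and Speicher, R. (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.}, rnm086.

\bibitem[Jiang(2004)]{Jiang}
Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. \emph{Sankhy\=a} \textbf{66}, 35--48.

\bibitem[Lam and Yao(2012)]{LamYao}
Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Ann. Statist.} \textbf{40}, 694--726.

\bibitem[Li, Lin, Liu, Xie and Zhao(2026)]{LLLXZ}
Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

\bibitem[Li, Pan and Yao(2015)]{LPY}
Li, Z., Pan, G. and Yao, J. (2015). On singular value distribution of large-dimensional autocovariance matrices. \emph{J. Multivariate Anal.} \textbf{137}, 119--140.

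\bibitem[Li, Wang and Yao(2017)]{LWY}
Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. \emph{Ann. Statist.} \textbf{45}, 257--288.

\bibitem[Long, Li and Lin(2022)]{LLL}
Long, Z., Li, Z. and Lin, R. (2022). On singular values of large dimensional lag-$\tau$ sample auto-correlation matrices. arXiv:2202.12526. A later version appeared in \emph{J. Multivariate Anal.} (2023), article 105205.

\bibitem[O'Brien(1980)]{OB}
O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} \textbf{17}, 539--545.

\bibitem[Wang and Yao(2016)]{WangYao}
Wang, Q. and Yao, J. (2016). Moment approach for singular values distribution of a large auto-covariance matrix. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{52}, 1641--1666.

\bibitem[Yaskov(2014)]{Yaskov}
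Yaskov, P. (2014). The universality principle for spectral distributions of sample covariance matrices. arXiv:1410.5190.

\bibitem[Yin et al.(1988)]{YBK}
Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} \textbf{78}, 509--521.

\end{thebibliography}
\end{document}
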